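\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Th}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Property}
\newtheorem{pro}{Proposition}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\MLeq}[1]{\stackrel{{\rm (#1)}}{\leq}}
\newcommand{\MGeq}[1]{\stackrel{{\rm (#1)}}{\geq}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\Rn}{{\mathbb R}^n}
\newcommand{\Fn}{{\mathcal F}_n}
\newcommand{\Sn}{{\mathcal S}_n}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cN}{{\mathcal N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Reliability Function for Learning the Output of the Gaussian Channel at Sampling Rates above the Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of the output density of the additive white Gaussian noise channel of block length $n$ from $\e^{nR}$ independent output blocks. The input distribution is unknown and satisfies a power constraint with probability one. Equivalently, we estimate an arbitrary $n$-dimensional Gaussian location mixture with identity covariance and means in a ball of radius $\sqrt{n\Gamma}$. For all fixed $\Gamma>0$ and $R>0$ we determine the exponent of the minimax risk, under both the squared Hellinger distance and the Kullback--Leibler divergence. The exponent is positive exactly when $R$ exceeds the capacity. Its graph consists of two explicitly parametrized pieces joined by a segment of slope $1/2$. The main step bounds the mass that a distribution can place near a region where its Gaussian smoothing is small.
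\end{abstract}

\section{Introduction}

When a memoryless channel is used at a rate above its capacity, the probability of correct decoding is exponentially small. For discrete channels the exponent was bounded by Arimoto \cite{Ari} and determined by Dueck and K\"orner \cite{DK}. Oohama \cite{Ooh} determined it for the additive white Gaussian noise (AWGN) channel. Above the same threshold, every output distribution can be imitated by a codebook, as shown by Han and Verd\'u \cite{HV}. Exponents for this approximation were obtained with random codebooks in \cite{Hay,PTM,YC}.

We ask the corresponding question for an observer who does not know the code. The observer receives $N=\lceil\e^{nR}\rceil$ independent output blocks of length $n$ and has to learn their distribution. For the AWGN channel this is nonparametric estimation of a Gaussian location mixture in dimension $n$.

For fixed $n$ the problem is well studied. With compactly supported or subgaussian mixing distributions, the minimax squared Hellinger risk is $1/N$ up to logarithmic factors; see Ghosal and van der Vaart \cite{GV}, Saha and Guntuboyina \cite{SG}, and Kim and Guntuboyina \cite{KG}. Jia, Polyanskiy, and Wu \cite{JPW} characterized the risk through the local metric entropy of the class, and Jung and Gao \cite{JG} treated the variational distance. Ma, Wu, and Yang \cite{MWY} studied approximation by finite mixtures. In high dimension, Doss et al.\ \cite{DWYZ} found the optimal rate for a bounded number of components. When the number of components is unrestricted and $n$ is proportional to $\log N$, the logarithmic factors and the constants in these bounds can no longer be neglected on the exponential scale. We know of no earlier determination of the exponent in this regime.

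We determine this exponent for every signal-to-noise ratio and every $R>0$. The loss is the squared Hellinger distance or the Kullback--Leibler divergence, and the input obeys the power constraint of \cite{Ooh}. We also determine the exponent of the Hellinger metric entropy of the class. Our results concern exponents only, and the estimator is not computationally efficient.

The main difficulty does not arise in the decoding problem. In the converse of \cite{Ooh} an auxiliary output density may be chosen freely, and one Gaussian density serves for all inputs. In our losses the true output density stands in the denominator. This density may have holes, that is, regions where it is exponentially smaller than its spherical average, and errors made there are magnified. We prove that holes do not increase the worst-case risk on the exponential scale. The proof combines an inequality on the mass near a hole (Lemma \ref{lm:hole}) with analytic continuation in the correlation coefficient (Lemma \ref{lm:poly}).

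The other tools have known origins. We pass from entropy to risk by the method of Yang and Barron \cite{YB}. Positive definiteness is used as in linear programming bounds for packings \cite{CE}. We approximate by matching finitely many moments, as in \cite{GV,MWY}, and treat the remainder by a dimension-free argument, as is customary for the entropy of convex hulls \cite{BP}. The rounding step follows Beck and Fiala \cite{BF}. Our packings combine random weights on a codebook, as in identification codes \cite{AD}, with perturbations by orthogonal polynomials, as in \cite{KG}.

\section{The Output Distributions of the Additive White Gaussian Noise Channel}

Logarithms are natural, and $|\cdot|$ is the Euclidean norm. The AWGN channel of block length $n$ is
\[
W(y|x)=(2\pi)^{-n/2}\e^{-|y-x|^2/2},\qquad x,y\in\Rn .
\]
Fix $\Gamma>0$. The admissible inputs form the ball $\Sn\defeq\{x:|x|^2\le n\Gamma\}$, and the capacity is $C\defeq\frac12\log(1+\Gamma)$. A known noise variance $\sigma^2$ is covered by replacing $\Gamma$ with $\Gamma/\sigma^2$. We quote the following theorem for comparison only.

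\begin{Th}[Oohama \cite{Ooh}]\label{th:Ooh}
The largest average probability of correct decoding among codes of rate $R$ with codewords in $\Sn$ has the exponent
\[
\min_q\left\{[R-I(q_X,q_{Y|X})]^++D(q_{Y|X}\|W|q_X)\right\},
\]
where $q$ ranges over the bivariate Gaussian laws with $\Ex_qX^2\le\Gamma$.
\end{Th}

For a probability measure $P$ on $\Sn$, set $f_P(y)\defeq\int W(y|x)P(\dd x)$. Let $\Fn$ be the set of all these densities. We use the losses
\[
H^2(f,f')\defeq\int(\sqrt f-\sqrt{f'})^2,\qquad D(f\|f')\defeq\int f\log\frac{f}{f'} .
\]
Both are jointly convex, $H$ is a metric, and $H^2\le D$. Let $Y_1,\dots,Y_N$ be independent with density $f\in\Fn$. The minimax risks are
\[
{\mathcal R}_H(n,N)\defeq\inf_{\hat f}\sup_{f\in\Fn}\Ex H^2(f,\hat f),\qquad
{\mathcal R}_D(n,N)\defeq\inf_{\hat f}\sup_{f\in\Fn}\Ex D(f\|\hat f),
\]
where $\hat f$ is any probability density depending measurably on the samples. They are controlled by coverings and packings of $\Fn$.

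\begin{lm}[Yang and Barron \cite{YB}]\label{lm:YB}
Let $\cG\subset\Fn$ be finite, with $\min_{f'\in\cG}D(f\|f')\le\delta$ for all $f\in\Fn$.
\begin{itemize}
\item[a)] We have ${\mathcal R}_D(n,N)\le\delta+N^{-1}\log|\cG|$.
\item[b)] Suppose that $\Fn$ contains $L$ densities with pairwise $H^2\ge\eta$, and that $\log L\ge2(\log|\cG|+N\delta+\log2)$. Then ${\mathcal R}_H(n,N)\ge\eta/8$.
\end{itemize}
\end{lm}

{\it Proof:} Let $q_j=|\cG|^{-1}\sum_{f'\in\cG}(f')^{\otimes j}$. Then $D(f^{\otimes j}\|q_j)\le\log|\cG|+j\delta$ for every $f\in\Fn$. Take for $\hat f$ the average of the predictive densities $q_{j+1}(\cdot|Y_1,\dots,Y_j)$, $0\le j\le N$. The chain rule and convexity give a).

For b), choose $f$ uniformly among the $L$ densities. Its mutual information with the samples is at most $\log|\cG|+N\delta$. By Fano's inequality, the one of the $L$ densities nearest to $\hat f$ differs from $f$ with probability at least $1/2$. On this event $H^2(f,\hat f)\ge\eta/4$. \hfill\IEEEQED

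\section{Main Results}\label{sec:main}

We begin with the functions that enter the formula. For $\kappa>0$ and $m\ge1$, set
\[
s=s(\kappa,m)\defeq\sqrt{m^2+4\kappa^2},\qquad
t=t(\kappa,m)\defeq\frac{2\kappa}{m+s},\qquad
r=r(m)\defeq\frac{m-1}{m+1}.
\]
Then $0<t<1$ and
\begin{equation}\label{eq:t}
\kappa=\frac{mt}{1-t^2},\qquad s=m\frac{1+t^2}{1-t^2},\qquad s+2\kappa=m\frac{1+t}{1-t}.
\end{equation}
For $|u|<1$ and $p,b>0$, define
\begin{align*}
\psi(\kappa,m)&\defeq\tfrac12\left[s+m\log t-\log\kappa-1\right],&
g(m)&\defeq\tfrac{m+1}2\log\tfrac{m+1}2-\tfrac{m-1}2\log\tfrac{m-1}2,\\
I(u)&\defeq-\tfrac12\log(1-u^2),&
c(p,b)&\defeq\tfrac12\left[p+b-1-\log b\right].
\end{align*}
We abbreviate $\psi(\kappa)=\psi(\kappa,1)$ and $v(\kappa)=t(\kappa,1)$. Put
\[
J(\kappa)\defeq c(\Gamma,\kappa^2/\Gamma)-\psi(\kappa),\qquad\kappa_0\defeq\sqrt{\Gamma(1+\Gamma)},
\]
\[
\chi_\lambda(\kappa)\defeq
\begin{cases}
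\psi((1+\lambda)\kappa)-(1+\lambda)\psi(\kappa),&0\le\lambda\le1,\\
\max_{m\ge1}\left[\lambda g(m)+2\psi(\kappa,m)\right]-2\psi(\kappa),&\lambda\ge1.
\end{cases}
\]
Finally, define
\begin{align*}
\Omega(\lambda)&\defeq\max_{\kappa>0}\left[\chi_\lambda(\kappa)-J(\kappa)\right],\\
F(T)&\defeq\sup_{\lambda\ge0}\left[\lambda T-\Omega(\lambda)\right],\qquad
E(R)\defeq\sup_{\lambda\ge0}\frac{\lambda R-\Omega(\lambda)}{1+\lambda}.
\end{align*}

\begin{pr}\label{pr:basic}$\quad$
\begin{itemize}
\item[a)] We have $\psi(\kappa)=\max_u[\kappa u-I(u)]$, attained at $u=v(\kappa)$. Also $J\ge0$, with equality only at $\kappa_0$.
\item[b)] For $\lambda\ge1$ the maximum over $m$ is attained at the unique $m>1$ with $t(\kappa,m)^2=r(m)^\lambda$. It satisfies $m\le\max\{4\lambda,2\sqrt{\lambda\kappa}\}$. For $\lambda=1$ we have $\log m=I(v(2\kappa))$, and the two expressions for $\chi_1$ agree.
\item[c)] The maximum defining $\Omega(\lambda)$ is attained at a unique point $\kappa_\lambda\ge\kappa_0$, which is continuous in $\lambda$. For $0<p\le\Gamma$, $b>0$, and $\kappa=\sqrt{pb}$,
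\begin{equation}\label{eq:cell}
\chi_\lambda(\kappa)+\psi(\kappa)-c(p,b)\le\Omega(\lambda).
\end{equation}
\item[d)] The function $F$ is finite, convex, continuous, and nondecreasing. It vanishes exactly for $T\le C$. For $R>0$ we have $E(R)=F(T)$, where $T>0$ is the unique solution of $T+F(T)=R$.
\end{itemize}
\end{pr}

These elementary facts are checked in Appendix \ref{ap:basic}. The next two propositions, proved in Section \ref{sec:proofs}, give matching coverings and packings. The first is the main step of the paper.

\begin{pro}\label{pro:cover}
Fix $T,\varepsilon>0$. For all large $n$ there is $\cG\subset\Fn$ with $\log|\cG|\le\e^{nT}$ such that
\[
\sup_{f\in\Fn}\min_{f'\in\cG}D(f\|f')\le\e^{-n[F(T)-\varepsilon]}.
\]
\end{pro}

\begin{pro}\label{pro:pack}
Fix $T,\varepsilon>0$. For all large $n$, the set $\Fn$ contains more than $\exp(\e^{nT})$ densities with pairwise $H^2\ge\e^{-n[F(T)+\varepsilon]}$.
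\end{pro}

By the triangle inequality, the two propositions determine the metric entropy.

\begin{Th}\label{th:entropy}
Let $\delta_n(T)$ be the infimum of $\sup_{f\in\Fn}\min_{f'\in\cG}H^2(f,f')$ over all sets $\cG$ of at most $\exp(\e^{nT})$ densities. For all $\Gamma,T>0$,
\[
\lim_{n\to\infty}-\frac1n\log\delta_n(T)=F(T).
\]
\end{Th}

They also give our main theorem.

\begin{Th}\label{th:main}
For all $\Gamma,R>0$,
\[
\lim_{n\to\infty}-\frac1n\log{\mathcal R}_H(n,\lceil\e^{nR}\rceil)
=\lim_{n\to\infty}-\frac1n\log{\mathcal R}_D(n,\lceil\e^{nR}\rceil)=E(R).
\]
This exponent is positive if and only if $R>C$.
\end{Th}

{\it Proof:} Let $T+F(T)=R$ and $N=\lceil\e^{nR}\rceil$. Take $\cG$ from Proposition \ref{pro:cover}, and let $\delta=\e^{-n[F(T)-\varepsilon]}$. Lemma \ref{lm:YB} a) gives ${\mathcal R}_D\le2\delta$. Moreover, $\log|\cG|+N\delta\le3\e^{n(T+\varepsilon)}$. Hence Lemma \ref{lm:YB} b) applies to the packing of Proposition \ref{pro:pack} at $T+2\varepsilon$. For large $n$ we obtain
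\[
\tfrac18\e^{-n[F(T+2\varepsilon)+\varepsilon]}\le{\mathcal R}_H\le{\mathcal R}_D\le2\e^{-n[F(T)-\varepsilon]}.
\]
Let $\varepsilon\to0$ and use Property \ref{pr:basic} d). \hfill\IEEEQED

It remains to describe the graph of $E$. For $0<\lambda\le1$, put $\kappa=\kappa_\lambda$, $u=v((1+\lambda)\kappa)$, and
\begin{equation}\label{eq:first}
T_\lambda\defeq\kappa u-\psi(\kappa),\qquad
F_\lambda\defeq c(\Gamma,\kappa^2/\Gamma)-\kappa u+I(u).
\end{equation}
For $\lambda\ge1$, put $\kappa=\kappa_\lambda$, take $m$ from Property \ref{pr:basic} b), and put
\begin{equation}\label{eq:second}
T'_\lambda\defeq g(m),\qquad
F'_\lambda\defeq J(\kappa)+2\psi(\kappa)-2\psi(\kappa,m).
\end{equation}
By the definitions and Property \ref{pr:basic} a),
\begin{equation}\label{eq:line}
\lambda T_\lambda-F_\lambda=\Omega(\lambda),\qquad\lambda T'_\lambda-F'_\lambda=\Omega(\lambda).
\end{equation}

\begin{Th}\label{th:param}
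Let $R_1=T_1+F_1$ and $R_2=T_1'+F_1'$. Then $C<R_1<R_2$, and the following hold.
\begin{itemize}
\item[a)] If $C<R\le R_1$, then $R=T_\lambda+F_\lambda$ and $E(R)=F_\lambda$ for some $\lambda\in(0,1]$.
\item[b)] If $R_1\le R\le R_2$, then $E(R)=\frac12[R-\Omega(1)]$.
\item[c)] If $R\ge R_2$, then $R=T'_\lambda+F'_\lambda$ and $E(R)=F'_\lambda$ for some $\lambda\ge1$.
\end{itemize}
\end{Th}

This theorem is also proved in Section \ref{sec:proofs}. For $\Gamma=1$ one finds $C\approx0.35$, $R_1\approx0.68$, $R_2\approx1.35$, and $\Omega(1)\approx0.48$. In part b) the risk is $N^{-1/2}\e^{n\Omega(1)/2+o(n)}$. The familiar order $1/N$ is approached at high rates, since $E(R)/R\to1$ as $R\to\infty$.

Part a) can be compared with Theorem \ref{th:Ooh}. Let $q$ be the centered Gaussian law with variances $\Gamma$ and $\kappa^2/\Gamma$ and correlation coefficient $u$. Then part a) reads
\[
E(R)=D(q_{Y|X}\|W|q_X),\qquad R=I(q_X,q_{Y|X})+J(\kappa).
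\]
The additional term $J(\kappa)$ is the large deviation exponent of the output power $\kappa^2/\Gamma$.

\section{Proofs of Results}\label{sec:proofs}

We write $a\lesssim a'$ if $a\le n^Ka'$ for all large $n$, where $K$ and the threshold on $n$ depend only on $\Gamma$ and $\lambda$. We write $a\asymp a'$ if both $a\lesssim a'$ and $a'\lesssim a$.

\subsection{Holes of a Gaussian Mixture}

Let $\gamma$ be the standard Gaussian measure on $\Rn$. For $|u|<1$, the Mehler kernel is
\[
K_u(x,y)\defeq(1-u^2)^{-n/2}\exp\left\{\frac{2u\langle x,y\rangle-u^2(|x|^2+|y|^2)}{2(1-u^2)}\right\}.
\]
For real $u$, the measure $K_u(x,y)\gamma(\dd y)$ is Gaussian with mean $ux$ and covariance $1-u^2$ times the identity. Consequently
\begin{equation}\label{eq:semi}
\int K_u(x,y')K_\rho(y',y)\gamma(\dd y')=K_{u\rho}(x,y).
\end{equation}

\begin{lm}\label{lm:hole}
Let $\nu$ be a finite measure on $\Rn$, let $0<\rho<1$ and $\tau>0$, and set
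$A=\{y:\int K_\rho(y',y)\nu(\dd y')\le\tau\}$. For every $a\ge0$,
\[
\nu\{y:\dist(y,A)\le a\}\le\tau\exp\left\{\frac{\rho a^2}{4(1-\rho)}\right\}.
\]
\end{lm}

{\it Proof:} The set $A$ is closed by Fatou's lemma, and we may assume that it is nonempty. Let $\nu_0$ be the restriction of $\nu$ to $\{\dist(\cdot,A)\le a\}$, and let $w$ be its mass. Choose measurably a nearest point $y^*\in A$ for each $y$. Set $\bar y=(y^*+y)/2$ and $\tilde y=(y^*-y)/2$, so that $|\tilde y|\le a/2$ almost everywhere for $\nu_0$. Expanding the quadratic forms gives
\begin{equation}\label{eq:mid}
\sqrt{K_\rho(y_1,y_2^*)K_\rho(y_2,y_1^*)}
=K_\rho(\bar y_1,\bar y_2)\exp\left\{-\frac{2\rho\langle\tilde y_1,\tilde y_2\rangle+\rho^2(|\tilde y_1|^2+|\tilde y_2|^2)}{2(1-\rho^2)}\right\}.
\end{equation}
The last factor is at least $\e^{-\zeta}$, where $\zeta=\rho a^2/[4(1-\rho)]$. Therefore
\begin{align*}
\tau w&\MGeq{a}\iint K_\rho(y_1,y_2^*)\nu_0(\dd y_1)\nu_0(\dd y_2)
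\MGeq{b}\e^{-\zeta}\iint K_\rho(\bar y_1,\bar y_2)\nu_0(\dd y_1)\nu_0(\dd y_2)\\
&=\e^{-\zeta}\int\left[\int K_{\sqrt\rho}(\bar y,z)\nu_0(\dd y)\right]^2\gamma(\dd z)
\MGeq{c}\e^{-\zeta}w^2 .
\end{align*}
Step (a) holds because $y_2^*\in A$. In step (b) we symmetrize in $y_1,y_2$, bound the arithmetic mean below by the geometric mean, and use (\ref{eq:mid}). The equality is (\ref{eq:semi}), and step (c) is Jensen's inequality. \hfill\IEEEQED

For the next two lemmas, fix a probability measure $P$ on $\Rn$ and numbers $\kappa,\tau>0$. With $v=v(\kappa)$, set
\begin{equation}\label{eq:Z}
Z(y)\defeq\int K_v(x,y)P(\dd x),\qquad
\pi_u(x)\defeq\int_{\{Z\le\tau\}}K_u(x,y)\gamma(\dd y),\qquad
\varphi(u)\defeq\frac{u-v}{v(1-u)}.
\end{equation}

\begin{lm}\label{lm:weak}
For $v<u<1$,
\[
\int\pi_u\,\dd P\le\tau,\qquad\int\pi_u^{1/\varphi(u)}\,\dd P\le\frac{4\tau}{1-u}.
\]
\end{lm}

{\it Proof:} Let $X\sim P$, and let $Y$ have the conditional law $K_u(X,y)\gamma(\dd y)$. Apply Lemma \ref{lm:hole} to the law of $Y$ with $\rho=v/u$. By (\ref{eq:semi}) we have $A=\{Z\le\tau\}$. The case $a=0$ is the first inequality.

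Next let $0<h<1$ and $a^2=2(1-u^2)\varphi(u)\log(1/h)$. Suppose that $\Pr\{\dist(Y,A)>a\,|\,X=x\}\ge1/2$. The Gaussian isoperimetric inequality \cite{Bor} says that the points at distance at least $\ell$ from a set of $\gamma$-measure at least $1/2$ have $\gamma$-measure at most $\frac12\e^{-\ell^2/2}$. With $\ell=a/\sqrt{1-u^2}$, it gives $\pi_u(x)<h^{\varphi(u)}$. Hence
\[
P\{\pi_u^{1/\varphi(u)}\ge h\}\le2\Pr\{\dist(Y,A)\le a\}
\le2\tau\exp\left\{\frac{va^2}{4(u-v)}\right\}=2\tau h^{-(1+u)/2}.
\]
Integration over $0<h<1$ gives the second inequality. \hfill\IEEEQED

For $m>1$ and complex $|z|<1$, define
\[
\widetilde K_z(x,y)\defeq\left(\frac m{1-z^2}\right)^{n/2}
\exp\left\{\frac{mz}{1-z^2}\langle x,y\rangle-\frac14\left(m\frac{1+z^2}{1-z^2}-1\right)(|x|^2+|y|^2)\right\}.
\]
The following lemma says that, on a hole of level $\tau$, the squared error of polynomial approximation gains a factor $\tau$. This factor will cancel the small denominator in the loss.

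\begin{lm}\label{lm:poly}
Let $t=t(\kappa,m)$ and $r=r(m)$, and suppose that $t^2<r$. Let $A$ be a bounded Borel subset of $\{Z\le\tau\}$. Let $\cV_k\subset L^2(A,\gamma)$ consist of the functions $\e^{-(m-1)|y|^2/4}q(y)$, where $q$ is a polynomial of degree at most $k$. Then
\[
\int\dist^2\bigl(\widetilde K_t(x,\cdot),\cV_k\bigr)P(\dd x)\le8m^2\tau\,(1-r)^{-n}\,(t^2/r)^{k+1}.
\]
\end{lm}

{\it Proof:} On the circle $|z|^2=r$, put $u=u(z)=2\,{\rm Re}\,z/(1+r)$. Using $m=(1+r)/(1-r)$, we find
\[
|1-z^2|^2=(1+r)^2(1-u^2),\qquad
{\rm Re}\frac{2mz}{1-z^2}=\frac u{1-u^2},\qquad
m\,{\rm Re}\frac{1+z^2}{1-z^2}=\frac1{1-u^2}.
\]
Thus $1-u^2\ge m^{-2}$ on this circle, and
\begin{equation}\label{eq:mod}
|\widetilde K_z|^2=(1-r)^{-n}K_{u(z)},\qquad\frac1{1-u(z)}=m\,{\rm Re}\frac{1+z}{1-z}\le2m^2 .
\end{equation}
Let $\omega$ be the harmonic measure of the circle at the interior point $t$. By (\ref{eq:mod}) and (\ref{eq:t}),
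\[
\int\frac{\dd\omega}{1-u}=m\frac{1+t}{1-t}=s(\kappa,m)+2\kappa\ge s(\kappa,1)+2\kappa=\frac{1+v}{1-v}.
\]
Since $\varphi(u)=v^{-1}[\frac{1-v}{1-u}-1]$, it follows that
\begin{equation}\label{eq:avg}
\beta\defeq\int_{\{u>v\}}\varphi(u)\,\dd\omega\ge\int\varphi(u)\,\dd\omega\ge1 .
\end{equation}

Fix $x$, and work in the complexification of $L^2(A,\gamma)$. Let $\Xi(z)$ be the component of $\widetilde K_z(x,\cdot)$ orthogonal to $\cV_k$. This is an analytic function of $z$. The coefficient of $z^j$ in $\widetilde K_z(x,\cdot)$ belongs to $\cV_j$, because $\langle x,y\rangle$ carries a factor $z$ and the $z$-dependent multiple of $|y|^2$ carries a factor $z^2$. So $\Xi(z)/z^{k+1}$ is analytic, and the logarithm of its norm is subharmonic. We obtain
\begin{align*}
(1-r)^n(r/t^2)^{k+1}\|\Xi(t)\|^2
&\MLeq{a}\exp\int\log\pi_u(x)\,\dd\omega
\MLeq{b}\exp\int_{\{u>v\}}\frac{\varphi(u)}\beta\log\left[\pi_u(x)^{1/\varphi(u)}\right]\dd\omega\\
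&\MLeq{c}\int_{\{u>v\}}\frac{\varphi(u)}\beta\,\pi_u(x)^{1/\varphi(u)}\,\dd\omega .
\end{align*}
Step (a) uses subharmonicity and the bound $\|\Xi(z)\|^2\le(1-r)^{-n}\pi_{u(z)}(x)$, which comes from (\ref{eq:mod}). Step (b) uses $\pi_u\le1$ and (\ref{eq:avg}). Step (c) is Jensen's inequality. Now integrate with respect to $P$. By Lemma \ref{lm:weak} and (\ref{eq:mod}), the result is at most $8m^2\tau$. \hfill\IEEEQED

\subsection{Construction of the Covering}

We need a lemma that reduces the number of atoms. It is proved in Appendix \ref{ap:round}.

\begin{lm}\label{lm:round}
Let $P$ be a probability measure on a finite set $\cN$. Let $h_1=1,h_2,\dots,h_\ell$ be real functions on $\cN$. Let $\xi$ map $\cN$ into a real Hilbert space, with $\int\|\xi\|^2\dd P\le\sigma^2$ for some $\sigma>0$. Then there is a probability measure $Q$ on $\cN$ with at most $9\ell$ atoms such that
\[
\int h_j\,\dd(Q-P)=0\quad(1\le j\le\ell),\qquad
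\left\|\int\xi\,\dd(Q-P)\right\|\le\frac{6\sigma\log_2|\cN|}{\sqrt\ell}.
\]
\end{lm}

{\it Proof of Proposition \ref{pro:cover}:}
Choose a finite set $\cN\subset\Sn\cap\{|x|\ge\e^{-n^2}\}$ with $\log|\cN|=O(n^3)$ such that each point of $\Sn$ is within $2\e^{-n^2}$ of $\cN$. Fix $\lambda>0$. We claim that for every $P$ on $\Sn$ and every integer $M\ge1$ there is a probability measure $Q$ on $\cN$ with
\begin{equation}\label{eq:claim}
|{\rm supp}\,Q|\lesssim M,\qquad H^2(f_P,f_Q)\lesssim M^{-\lambda}\e^{n\Omega(\lambda)}+\e^{-n^2/4}.
\end{equation}

{\it Reduction to shells.}
We have $H^2(W(\cdot|x),W(\cdot|x'))\le|x-x'|^2/4$, so we may assume that $P$ is supported on $\cN$. Cover $\cN$ by $O(n^5)$ disjoint shells $\{np\le|x|^2<np(1+n^{-3})\}$ with $p\le\Gamma$. By convexity of $H^2$, it suffices to prove (\ref{eq:claim}) when $P$ is supported on one shell. Fix its parameter $p$.

Cover $\{\e^{-n}\le|y|\le n\}$ by $O(n^4)$ disjoint shells $\{nb\le|y|^2<nb(1+n^{-3})\}$ with $b\le n$, and let ${\mathcal U}$ be their union. For large $n$, every member of $\Fn$ has mass at most $\e^{-n^2/4}$ outside ${\mathcal U}$. That region contributes at most $2\e^{-n^2/4}$ to $H^2$.

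Consider one output shell. Put $\kappa=\sqrt{pb}\le\sqrt{n\Gamma}$ and $c=c(p,b)$. Rescale $x$ by $p^{-1/2}$ and $y$ by $b^{-1/2}$, keeping the same letters. Then $|x|^2$ and $|y|^2$ both equal $n+O(n^{-2})$. The density of the channel with respect to $\gamma(\dd y)$ becomes
\[
w(x,y)=b^{n/2}\exp\left\{\kappa\langle x,y\rangle-\tfrac p2|x|^2-\tfrac{b-1}2|y|^2\right\}.
\]
We write $\simeq$ between two kernels if their ratio on the shells is a function of $x$ times a function of $y$, both with values in $[1/2,2]$. For $\kappa'\le2\kappa$, $m=O(\sqrt n)$, and $t=t(\kappa,m)$, the definitions and (\ref{eq:t}) give
\begin{equation}\label{eq:shell}
w\simeq\e^{-nc}\e^{\kappa\langle x,y\rangle},\qquad
\e^{\kappa'\langle x,y\rangle}\simeq\e^{n\psi(\kappa')}K_{v(\kappa')},\qquad
\e^{\kappa\langle x,y\rangle}\simeq\e^{n\psi(\kappa,m)}t^{-n(m-1)/2}\widetilde K_t .
\end{equation}
These are equalities when $|x|^2=|y|^2=n$. They hold uniformly over the shells because all coefficients of $|x|^2$ and $|y|^2$ are $O(n)$.

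Define $Z$ by (\ref{eq:Z}) for the rescaled $P$. On the shell we have $|\log Z|=O(n^2)$. So the shell splits into $O(n^2)$ pieces $A$, on each of which $\tau/2<Z\le\tau$ for some power $\tau$ of two. The output density $f=\int w(x,\cdot)P(\dd x)$ satisfies
\begin{equation}\label{eq:low}
f\gtrsim\tau\,\e^{n[\psi(\kappa)-c]}\quad\mbox{on }A.
\end{equation}
In all, ${\mathcal U}$ is divided into $O(n^6)$ pieces.

{\it The case $\lambda\le1$.}
Let $Q$ be the empirical measure of $M$ independent points $X_j\sim P$. The inequality of von Bahr and Esseen \cite{vBE} states that $\Ex|\sum V_j|^{1+\lambda}\le2\sum\Ex|V_j|^{1+\lambda}$ for independent centered $V_j$. Apply it to $V_j=w(X_j,y)/f(y)-1$, and use $(\sqrt a-1)^2\le|a-1|^{1+\lambda}$. With $u=v((1+\lambda)\kappa)$, the expected contribution of a piece $A$ to $H^2(f_P,f_Q)$ is at most
\[
4M^{-\lambda}\int_A\int\frac{w^{1+\lambda}}{f^\lambda}\,\dd P\,\dd\gamma
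\lesssim M^{-\lambda}\e^{n[\chi_\lambda(\kappa)+\psi(\kappa)-c]}\,\tau^{-\lambda}\int\pi_u\,\dd P
\le M^{-\lambda}\e^{n\Omega(\lambda)}.
\]
The first bound uses (\ref{eq:shell}) and (\ref{eq:low}). The second uses (\ref{eq:cell}) and $\int\pi_u\dd P\le\min\{1,\tau\}\le\tau^\lambda$, which follows from Lemma \ref{lm:weak}. Summing over the pieces shows that some realization of $Q$ satisfies (\ref{eq:claim}).

{\it The case $\lambda>1$.}
Let $k$ be the largest integer with $\binom{n+k}n\le M$, so that $\dim\cV_k\le M$. For each output shell take $m$ from Property \ref{pr:basic} b). Then $t^2=r^\lambda<r$. The sum of $r^{\rm degree}$ over all monomials in $n$ variables is $(1-r)^{-n}$, and hence
\[
r^{k+1}\le(1-r)^{-n}\binom{n+k+1}n^{-1}\le(1-r)^{-n}M^{-1}.
\]
Since $g(m)=-\log(1-r)-\frac{m-1}2\log r$, this gives
\[
t^{-n(m-1)}(1-r)^{-n}(t^2/r)^{k+1}\le M^{1-\lambda}\e^{n\lambda g(m)}.
\]
Combine this bound with Lemma \ref{lm:poly}, (\ref{eq:shell}), and (\ref{eq:low}). The factors depending on $y$ in (\ref{eq:shell}) are absorbed into the approximating space. We obtain a subspace $\cV_A$ of $L^2(A,\dd\gamma/f)$, of dimension at most $M$, such that
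\[
\int\dist^2(w(x,\cdot),\cV_A)P(\dd x)
\lesssim\frac{\tau M^{1-\lambda}\e^{n[\lambda g(m)+2\psi(\kappa,m)-2c]}}{\tau\,\e^{n[\psi(\kappa)-c]}}
\le M^{1-\lambda}\e^{n\Omega(\lambda)}.
\]
The last step is (\ref{eq:cell}).

Return to the original coordinates. The direct sum of the spaces $L^2(A,\dd\gamma/f)$ is then $L^2({\mathcal U},\dd y/f_P)$. Let $\cV$ be the direct sum of the $\cV_A$, and let $\xi(x)$ be the component of $W(\cdot|x)$ orthogonal to $\cV$. Apply Lemma \ref{lm:round} with $\ell=M+\dim\cV$. For the functions $h_j$ take the constant one, the coordinates of the projection of $W(\cdot|x)$ on $\cV$, and zeros. The resulting $Q$ has $\lesssim M$ atoms, and
\[
\int_{\mathcal U}(\sqrt{f_P}-\sqrt{f_Q})^2\le\int_{\mathcal U}\frac{(f_Q-f_P)^2}{f_P}
=\left\|\int\xi\,\dd(Q-P)\right\|^2\lesssim M^{-\lambda}\e^{n\Omega(\lambda)}.
\]
This proves (\ref{eq:claim}) in both cases.

{\it Counting.}
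Choose $\lambda>0$ and $0<T'<T$ with $\lambda T'-\Omega(\lambda)>F(T)-\varepsilon/2$, and take $M=\lceil\e^{nT'}\rceil$. Let $L\lesssim M$ be the bound on the number of atoms in (\ref{eq:claim}). Round the weights of $Q$ to multiples of $1/L'$, where $L'=L\lceil\e^{n^2}\rceil$, keeping their sum equal to one. This changes $f_Q$ by at most $\e^{-n^2}$ in $L^1$, and hence in $H^2$. The rounded mixtures form a set $\cG\subset\Fn$ with
\[
\log|\cG|\le L\log\bigl(|\cN|(L'+1)\bigr)\le\e^{nT}
\]
for large $n$.

It remains to pass from $H^2$ to $D$; sharper comparisons are given in \cite{JPW}. For $a\ge0$,
\[
a\log a-a+1\le(9+4\log^+a)(\sqrt a-1)^2 .
\]
Indeed, the left side is at most $(a-1)^2$ for $a\le4$ and at most $a\log a$ for $a\ge4$. For $f,f'\in\Fn$ we have $|\log(f/f')(y)|\le2\sqrt{n\Gamma}|y|+n\Gamma/2$. Splitting the integral at $|y|=n$ gives $D(f\|f')\lesssim H^2(f,f')+\e^{-n^2/8}$. The proposition follows. \hfill\IEEEQED

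\subsection{Construction of the Packing}

A {\it block} of length $n$ consists of a probability measure $P_0$ on $\Sn$, real functions $a_1,\dots,a_L$ with $\sum_ja_j^2\le1$, and bounded real functions $\phi_1,\dots,\phi_L$ on $\Rn$. Set
\[
B_{jl}\defeq\iint a_j(x)\phi_l(y)W(y|x)\,\dd y\,P_0(\dd x),\qquad
V\defeq\int\sum_l\phi_l^2\,f_{P_0}.
\]
We require $\tr B>0$. With $\|\cdot\|_2$ denoting the Hilbert--Schmidt norm, define
\[
d\defeq\frac{(\tr B)^2}{\|B\|_2^2},\qquad\eta\defeq\frac{(\tr B)^2}V .
\]
The tensor product of two blocks is a block. Under this operation the lengths add, and both $d$ and $\eta$ multiply. The trivial block, with $L=1$ and $a_1=\phi_1=1$, has $d=\eta=1$.

\begin{lm}\label{lm:signs}
Fix $\alpha,\alpha'>0$. Suppose that $n$ is large and that a block of length $n$ has $d\ge\e^{\alpha n}$ and $\eta\ge\e^{-\alpha'n}$. Then $\Fn$ contains at least $\exp(10^{-5}d)$ densities with pairwise $H^2\ge10^{-5}n^{-2}\eta$.
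\end{lm}

{\it Proof:} For $\epsilon\in\{-1,1\}^L$, put $a_\epsilon=\sum\epsilon_ja_j$ and $\phi_\epsilon=\sum\epsilon_l\phi_l$. Let $\bar a_\epsilon$ be $a_\epsilon$ clipped to $[-n,n]$, and let $\mu_\epsilon=\int\bar a_\epsilon\dd P_0$. Then
\[
P_\epsilon\defeq\left[1+\frac{\bar a_\epsilon-\mu_\epsilon}{2n}\right]P_0
\]
is a probability measure on $\Sn$, and $P_\epsilon\le2P_0$. Call $\epsilon$ good if
\[
\epsilon^\top B\epsilon\ge\tfrac12\tr B,\qquad|B\epsilon|\le10\|B\|_2,\qquad
\int\phi_\epsilon^2f_{P_0}\le100V,\qquad\|a_\epsilon-\bar a_\epsilon\|_{L^2(P_0)}\le\e^{-n^2/9}.
\]
Let $\epsilon$ be uniform. The variable $\epsilon^\top B\epsilon$ has mean $\tr B$ and variance at most $2\|B\|_2^2$. Also $\Ex|B\epsilon|^2=\|B\|_2^2$ and $\Ex\int\phi_\epsilon^2f_{P_0}=V$. Pointwise, $\Ex a_\epsilon^4\le3$ and $\Pr\{|a_\epsilon|>n\}\le2\e^{-n^2/2}$, so that $\Ex(a_\epsilon-\bar a_\epsilon)^2\le3\e^{-n^2/4}$. By the inequalities of Chebyshev and Markov, $\epsilon$ is good with probability at least $0.9$.

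For a fixed good $\epsilon$ and a uniform $\epsilon'$, Hoeffding's inequality gives
\[
\Pr\{\epsilon'^\top B\epsilon>\tfrac14\tr B\}\le\e^{-d/3200}.
\]
Draw $\lceil\exp(10^{-4}d)\rceil$ independent sign vectors. With positive probability at least half are good, and $\epsilon'^\top B\epsilon\le\frac14\tr B$ holds for every ordered pair of different good draws. Fix such a realization. By the pigeonhole principle, at least $\exp(10^{-5}d)$ good vectors have their $\mu_\epsilon$ in one interval of length $\e^{-n^2/9}$.

For two of these vectors, the Cauchy--Schwarz inequality under the joint law $P_0W$ gives
\[
2n\int\phi_\epsilon(f_{P_\epsilon}-f_{P_{\epsilon'}})
\ge(\epsilon-\epsilon')^\top B\epsilon-30\sqrt V\e^{-n^2/9}\ge\tfrac15\tr B,
\]
where the last step uses $\eta\ge\e^{-\alpha'n}$. On the other hand,
\[
\left[\int\phi_\epsilon(f_{P_\epsilon}-f_{P_{\epsilon'}})\right]^2
\le H^2(f_{P_\epsilon},f_{P_{\epsilon'}})\int\phi_\epsilon^2\left(\sqrt{f_{P_\epsilon}}+\sqrt{f_{P_{\epsilon'}}}\right)^2
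\le800\,V\,H^2(f_{P_\epsilon},f_{P_{\epsilon'}}).
\]
These two bounds prove the lemma. \hfill\IEEEQED

\begin{lm}\label{lm:blocks}
Let $(T^*,F^*)$ be any of the pairs (\ref{eq:first}) or (\ref{eq:second}). There are blocks of length $n$ with $d\ge\e^{nT^*-o(n)}$ and $\eta\ge\e^{-nF^*-o(n)}$.
\end{lm}

{\it Proof:} Put $\kappa=\kappa_\lambda$, $b=\kappa^2/\Gamma$, and $c=c(\Gamma,b)$. Let $\bar P$ be uniform on the sphere $|x|^2=n\Gamma$. Let $\mu$ be the uniform probability measure on the shell $\Sigma=\{nb\le|y|^2\le nb+1\}$. Write $\theta=\theta(x,y)$ for the cosine of the angle between $x$ and $y$. The volume of $\Sigma$ is $\asymp(2\pi\e b)^{n/2}$, so for $x$ on the sphere and $y\in\Sigma$,
\begin{equation}\label{eq:W}
W(y|x)\,\dd y\asymp\e^{-nc}\e^{n\kappa\theta}\mu(\dd y).
\end{equation}
When either argument is uniform, $\theta$ has a density $\asymp(1-\theta^2)^{(n-3)/2}$. Hence, by Property \ref{pr:basic} a),
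\begin{equation}\label{eq:mass}
W(\Sigma|x)\lesssim\e^{n[\psi(\kappa)-c]}.
\end{equation}

{\it The pairs (\ref{eq:first}).}
Here $v(\kappa)<u\le v(2\kappa)$ and $0<T_\lambda\le I(u)$. Consider the kernels
\[
S={\bf 1}\{u\le\theta\le u+1/n\},\qquad
G_+=\e^{n\kappa\theta}{\bf 1}\{\theta>u\},\qquad
G_-=\e^{n\kappa\theta}{\bf 1}\{\theta\le u\}
\]
as operators from $L^2(\mu)$ to $L^2(\bar P)$. The function $\kappa\theta-I(\theta)$ decreases for $\theta\ge u$, and $2\kappa\theta-I(\theta)$ increases for $\theta\le u$. Each kernel has equal and constant row and column integrals, which bound its operator norm. Thus
\[
\|S\|_{\rm op}\le\|S\|_2^2\asymp\e^{-nI(u)},\qquad
\|G_+\|_{\rm op}\lesssim\e^{n[\kappa u-I(u)]},\qquad
\|G_-\|_2\lesssim\e^{n[\kappa u-I(u)/2]}.
\]
Set $\Lambda(x,x')=\int_\Sigma S(x',y)W(y|x)\dd y$. The number $\delta=\Lambda(x,x)$ does not depend on $x$, and $\delta\asymp\e^{-nF_\lambda}$. For independent $X,X'\sim\bar P$, (\ref{eq:mass}) and (\ref{eq:W}) give
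\begin{align*}
\Ex\Lambda(X,X')&\lesssim\e^{n[\psi(\kappa)-c-I(u)]}\asymp\delta\e^{-nT_\lambda},\\
\Ex\Lambda(X,X')^2&\lesssim\e^{-2nc}\left(\|G_+\|_{\rm op}\|S\|_2+\|G_-\|_2\|S\|_{\rm op}\right)^2
\lesssim\delta^2\e^{-nI(u)}\le\delta^2\e^{-nT_\lambda}.
\end{align*}

Draw $L=\lceil\e^{nT_\lambda}\rceil$ independent codewords $x_j\sim\bar P$. Let $P_0$ be uniform on them, let $a_j$ be the indicator of $x_j$, and let $\phi_l={\bf 1}_\Sigma S(x_l,\cdot)$. Then $B_{jl}=\Lambda(x_j,x_l)/L$, $\tr B=\delta$, and $V=\sum_{j,l}B_{jl}$. The bounds above give $\Ex V\lesssim\delta$ and $\Ex\|B\|_2^2\lesssim\delta^2/L$. By Markov's inequality, some codebook has $d\gtrsim L$ and $\eta\gtrsim\delta$.

{\it The pairs (\ref{eq:second}).}
Let $k=\lfloor n(m-1)/2\rfloor$. Let ${\sf Y}_1,\dots,{\sf Y}_L$ be a real orthonormal basis of the spherical harmonics of degree $k$, for the uniform probability measure on the unit sphere. Then $L=\e^{ng(m)+o(n)}$ and $\sum_j{\sf Y}_j^2=L$. By the Funk--Hecke formula \cite{DX}, each ${\sf Y}_j$ is an eigenfunction of the kernel $\e^{h\theta}$, with the eigenvalue
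\[
(\tfrac n2-1)!\,(2/h)^{n/2-1}\,{\sf I}_{k+n/2-1}(h),
\]
where ${\sf I}_\nu$ is the modified Bessel function. Debye's expansion \cite[Sec.~10.41]{NIST} states that, locally uniformly in $z>0$,
\[
\lim_{\nu\to\infty}\frac1\nu\log{\sf I}_\nu(\nu z)=\sqrt{1+z^2}+\log\frac z{1+\sqrt{1+z^2}}.
\]
So the eigenvalue is $\e^{n\psi(\kappa,m)+o(n)}$ for $h=|x||y|=n\kappa+O(1)$.

Take $P_0=\bar P$, $a_j(x)={\sf Y}_j(x/|x|)/\sqrt L$, and $\phi_l(y)={\bf 1}_\Sigma(y){\sf Y}_l(y/|y|)/\sqrt L$. Then $B$ is a multiple of the identity, with $\tr B=\e^{n[\psi(\kappa,m)-c]+o(n)}$. Thus $d=L$. Also $V=W(\Sigma|x)$, and (\ref{eq:mass}) gives $\eta\ge\e^{-nF'_\lambda-o(n)}$. \hfill\IEEEQED

{\it Proof of Proposition \ref{pro:pack}:}
Let ${\mathcal C}$ be the set of pairs $(T^*,F^*)$ with the following property: for every $\varepsilon>0$ and all large $n$, some block of length $n$ has $d\ge\e^{n(T^*-\varepsilon)}$ and $\eta\ge\e^{-n(F^*+\varepsilon)}$. This set is closed, and tensor products show that it is convex. It is stable under decreasing $T^*$ and increasing $F^*$. It contains $(0,0)$ and the pairs of Lemma \ref{lm:blocks}. Moreover, $T'_\lambda\to\infty$ as $\lambda\to\infty$, because $r(m)^\lambda\ge t(\kappa_0,m)^2$ forces $m\to\infty$.

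Suppose that $(T,F(T))\notin{\mathcal C}$. A line separating this point from ${\mathcal C}$ cannot be vertical, and it has a slope $\lambda\ge0$. Then
\[
\lambda T-F(T)>\sup_{\mathcal C}(\lambda T^*-F^*)\ge\Omega(\lambda)
\]
by (\ref{eq:line}) and $\Omega(0)=0$. This contradicts the definition of $F$. Hence the graph of $F$ lies in ${\mathcal C}$. Apply Lemma \ref{lm:signs} at a point slightly to the right of $T$, and use the continuity of $F$. \hfill\IEEEQED

{\it Proof of Theorem \ref{th:param}:}
Let $(T^*,F^*)$ be one of the pairs (\ref{eq:first}) or (\ref{eq:second}). By (\ref{eq:line}) we have $F(T^*)\ge F^*$. For $0<T<T^*$, Lemmas \ref{lm:signs} and \ref{lm:blocks} give more than $\exp(\e^{nT})$ densities with pairwise $H^2\ge\e^{-nF^*-o(n)}$. Two of them lie in the same ball of the covering in Proposition \ref{pro:cover}, and so $F(T)\le F^*$. By continuity $F(T^*)=F^*$, that is, $E(T^*+F^*)=F^*$.

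Both families of pairs are continuous in $\lambda$. We have $(T_\lambda,F_\lambda)\to(C,0)$ as $\lambda\to0$, and $T'_\lambda\to\infty$ as $\lambda\to\infty$. This proves a) and c). At $\lambda=1$,
\[
C\le I(v(\kappa_1))<T_1\le I(u)=\log m<g(m)=T_1',
\]
where the last inequality follows from $g(1)=0$ and $g'(m)>1/m$. Hence $C<R_1<R_2$. The convex function $F$ lies above the line $T-\Omega(1)$ and meets it at $T_1$ and $T_1'$. It therefore coincides with the line between these points, which proves b). \hfill\IEEEQED

\appendices

\section{Proof of Property \ref{pr:basic}}\label{ap:basic}

a) The function $\kappa u-I(u)$ is strictly concave and is stationary at $u=v(\kappa)$. By (\ref{eq:t}), its value there is $\psi(\kappa)$. For $\kappa=\sqrt{pb}$ and $\zeta=b(1-u^2)$,
\[
c(p,b)-\kappa u+I(u)=\tfrac12\left[(\sqrt p-u\sqrt b)^2+\zeta-1-\log\zeta\right].
\]
Thus $c(p,b)\ge\psi(\sqrt{pb})$, with equality exactly when $b=p+1$.

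b) Differentiation gives
\begin{equation}\label{eq:der}
\partial_m\psi(\kappa,m)=\tfrac12\log t,\qquad
\partial_\kappa\psi(\kappa,m)=\frac{s-1}{2\kappa},\qquad g'(m)=-\tfrac12\log r .
\end{equation}
The derivative of the objective in $m$ is $\log t-\frac\lambda2\log r$, which decreases strictly from $+\infty$ to $-\infty$. At its zero, $1-t^2\le\lambda(1-r)\le2\lambda/m$. If $m\ge4\lambda$, then $t\ge1/2$, and (\ref{eq:t}) gives $\kappa\ge m^2/(4\lambda)$.

For $\lambda=1$ the equation $t^2=r$ gives $2\kappa=m\sqrt{m^2-1}$ and $s=m^2$. Then $1-v(2\kappa)^2=m^{-2}$, and both $g(m)+2\psi(\kappa,m)$ and $\psi(2\kappa)$ equal $m^2-1-\log m$.

c) By (\ref{eq:der}), $\chi_\lambda$ is nondecreasing in $\kappa$, and $\psi(\kappa,m)\le\psi(\kappa)$. For $\lambda\le1$, part a) gives
\begin{equation}\label{eq:sand}
\lambda I(v(\kappa))\le\chi_\lambda(\kappa)\le\lambda I(v((1+\lambda)\kappa)).
\end{equation}
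For $\lambda\ge1$ we have $\chi_\lambda(\kappa)\le\lambda g(m)$, with $m$ as in b). So $\chi_\lambda(\kappa)=O(\log\kappa)$ as $\kappa\to\infty$, while $J$ grows quadratically. Hence the maximum is attained, at some $\kappa\ge\kappa_0$.

By (\ref{eq:der}), $2\kappa(\chi_\lambda-J)'=U(\kappa)-2\kappa^2/\Gamma$, where
\[
U(\kappa)=
\begin{cases}
s((1+\lambda)\kappa,1)-\lambda s(\kappa,1)+1+\lambda,&\lambda\le1,\\
2s(\kappa,m(\kappa))-s(\kappa,1)+1,&\lambda\ge1.
\end{cases}
\]
Along the curve $t^2=r^\lambda$, the ratio $\kappa/m=t/(1-t^2)$ increases with $m$. Thus $s(\kappa,m(\kappa))/\kappa$ is decreasing. Also $\kappa\,\partial_\kappa s(\kappa,1)=s-1/s$ lies in $[s-1,s]$. In both cases it follows that $\kappa U'\le U$. Since $U>0$, the function $U/\kappa^2$ is strictly decreasing. So the stationary point is unique, and it is continuous in $\lambda$.

We turn to (\ref{eq:cell}). If $\kappa\le\kappa_0$, its left side is at most $\chi_\lambda(\kappa)\le\chi_\lambda(\kappa_0)\le\Omega(\lambda)$. If $\kappa>\kappa_0$, then
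\[
\frac{\partial}{\partial p}c(p,\kappa^2/p)=\frac{p+1-\kappa^2/p}{2p}<0\qquad(0<p\le\Gamma),
\]
and the left side is at most $\chi_\lambda(\kappa)-J(\kappa)$.

d) We have $I(v(\kappa_0))=C$, and $\chi_\lambda\ge\lambda\chi_1$ for $\lambda\ge1$. So (\ref{eq:sand}) gives $\Omega(\lambda)\ge\lambda C$ for every $\lambda\ge0$. The upper bound in (\ref{eq:sand}) and the continuity of $\kappa_\lambda$ give $\Omega(\lambda)/\lambda\to C$ as $\lambda\to0$. Thus $F(T)=0$ exactly for $T\le C$.

Given $T$, choose $m$ with $g(m)\ge T$. For $\lambda\ge1$ we then have $\lambda T-\Omega(\lambda)\le2\psi(\kappa_0)-2\psi(\kappa_0,m)$, so $F(T)$ is finite. As a finite supremum of nondecreasing affine functions, $F$ is convex, continuous, and nondecreasing. Finally, if $T+F(T)=R$, then
\[
\frac{\lambda R-\Omega(\lambda)}{1+\lambda}=F(T)+\frac{\lambda T-\Omega(\lambda)-F(T)}{1+\lambda}.
\]
The supremum of the last term over $\lambda\ge0$ is zero. \hfill\IEEEQED

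\section{Proof of Lemma \ref{lm:round}}\label{ap:round}

Put $e(x)=\max\{\sigma,\|\xi(x)\|\}$. Describe a measure $Q$ by the variables $q(x)=Q(x)e(x)/(2\sigma)$. We start from $Q=P$, for which $\sum q\le1$. Call $x$ active if $0<q(x)<1/\ell$.

Suppose that there are $j\ge8\ell$ active points. The Gram matrix of their vectors $\xi(x)/e(x)$ has trace at most $j$. So all its eigenvalues except the largest $\lfloor j/4\rfloor$ are at most $4$. Consider the changes $\Delta$ of the active variables that satisfy three conditions:
\begin{itemize}
\item the variables remain in $[0,1/\ell]$;
\item $\sum q$ and the $\ell$ integrals $\int h_i\,\dd Q$ are preserved;
\item $\Delta$ is orthogonal to the first $\lfloor j/4\rfloor$ eigenvectors.
\end{itemize}
These changes form a nonempty polytope. At a vertex, at most $\ell+1+j/4\le j/2$ variables remain active. We move to a vertex. Since $|\Delta|^2\le\max|\Delta(x)|\cdot\sum|\Delta(x)|\le2/\ell$, the vector $\int\xi\,\dd Q$ changes by at most $2\sigma\sqrt{8/\ell}\le6\sigma/\sqrt\ell$.

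After at most $\log_2|\cN|$ such steps, fewer than $8\ell$ points are active. At most $\ell$ further points have $q(x)\ge1/\ell$, and all the others have weight zero. The total mass of $Q$ is one because $h_1=1$. \hfill\IEEEQED

\end{document}
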